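# Nonlinear Least Squares without Mixing: A Scalar Comparison Theorem for Lipschitz Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear systems can be identified from one marginally stable trajectory, whereas guarantees for general nonlinear classes rely on mixing or on many restarts. We give a nonlinear theory that needs neither, for Lipschitz Markov systems with full-rank additive Gaussian noise.

The main tool is an exact, dimension-free comparison theorem. Expected products of nonnegative observables along a trajectory are bounded by those of one scalar Gaussian autoregression. For nonexpansive dynamics this autoregression is the random walk, and the state at time $t$ is worth at least $1/(4t)$ of an independent sample.

We deduce bounds for least squares over a finite, well-specified class $\mathscr F$. If the system is time-invariant, nonexpansive and started at an equilibrium, and the class is hypercontractive, then one trajectory of length $T$ gives squared $L^2$ error $O(1/T)$. The burn-in and the constant are powers of $|\mathscr F|$. Their exponents depend on the hypercontractivity constant, and the second also depends on the dimension.

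In high dimension, a price of nearly this size is unavoidable. With $m\le \log_4(|\mathscr F|-1)$ trajectories and errors measured by medians, the worst-case price for least squares is $|\mathscr F|^{2/m}$, up to a logarithmic factor. In $L^2$, no estimator avoids a price of $\exp\big(c\log|\mathscr F|/(m\log\log|\mathscr F|)\big)$ once this exponent exceeds a constant.

## Notation

We write $[k]=\{1,\dots,k\}$ and $a\wedge b=\min(a,b)$. The Euclidean norm is $|\cdot|$, and $\|Z\|_p=(\mathbf E|Z|^p)^{1/p}$. The symbol $\xi$ denotes a standard scalar Gaussian and $\Phi$ its distribution function.

The *increasing rearrangement* of a real random variable $Z$ is
$$Z^*(y)=\inf\{c:\mathbf P(Z\le c)\ge\Phi(y)\}.$$
It is nondecreasing, and $Z^*(\xi)$ has the law of $Z$. When the time $t$ is clear, $g^*$ denotes the rearrangement of $g(X_t)$. All sets and functions are Borel.

## 1 Introduction

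The tutorial of Ziemann et al. (2023) presents two theories of different reach. Its linear theory rests on a decoupling inequality for $\mathbf E\exp(-\lambda\sum_t|\Delta X_t|^2)$ and remains valid at marginal stability. Its nonlinear theory requires about $\log|\mathscr F|$ independent trajectories. The tutorial closes by observing that the single-trajectory analyses available for general classes all need some mixing.

This leaves out many ordinary systems. Noisy convex gradient descent, projected dynamics and recurrent ReLU networks with weights of norm one are all nonexpansive. They need not have a stationary distribution, and they may drift away forever.

We supply a nonlinear decoupling inequality that covers these systems, and we use it to determine how much of learning without mixing survives. The $1/T$ rate survives. The logarithmic dependence on $|\mathscr F|$ does not.

### 1.1 Problem Formulation

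The covariates take values in $\mathbb R^d$ and evolve as
$$X_t=\varphi_t(X_{t-1},U_t)+W_t,\qquad t\in[k]. \tag{1.1}$$
Here $X_0$ is deterministic, the $W_t$ are $N(0,I_d)$, the optional inputs $U_t$ are standard Gaussian vectors, and all of these are independent. Any other full-rank noise covariance reduces to this case by a change of coordinates.

**Definition 1.1.** Numbers $\Gamma_t\ge1$ are *gains* of (1.1) if each map $(U_{1:t},W_{1:t-1})\mapsto\varphi_t(X_{t-1},U_t)$ is Lipschitz with constant $\sqrt{\Gamma_t-1}$. The *clock length* of a set of times $I$ is
$$\mathrm{clk}(I)=\sum_{t\in I}1/\Gamma_t .$$

**Example 1.1.** For a linear system one may take $\Gamma_t=\lambda_{\max}(\mathrm{Cov}\,X_t)$. If there are no inputs and each $\varphi_t$ is $L$-Lipschitz, one may take $\Gamma_t=\sum_{j<t}L^{2j}$. The total clock length $\mathrm{clk}([k])$ then grows linearly for $L<1$, grows like $\log k$ for $L=1$, and stays bounded for $L>1$. We call the case $L=1$, with $\Gamma_t=t$, *nonexpansive*.

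More generally, suppose there are no inputs and that a state perturbation is never amplified by more than a factor $\sqrt\gamma$, whatever the later noise. Then $\Gamma_t=\gamma t$ are gains.

We observe $m\ge1$ independent copies $X^i_{1:k}$ of (1.1), so that the sample size is $T=mk$. The targets are
$$Y^i_t=f^\star(X^i_t)+V^i_t .$$
The least squares estimator $\widehat f$ is any minimizer of $\sum_{i,t}|Y^i_t-f(X^i_t)|^2$ over a class $\mathscr F$. For a function $h$, put
$$v_t(h)=\mathbf E|h(X_t)|^2,\qquad \|h\|_{L^2}^2=\frac1k\sum_{t=1}^kv_t(h).$$
These expectations are over a fresh trajectory, with $h$ held fixed. We write $\widehat h=\widehat f-f^\star$, and for $\delta\in(0,1)$ we set $\ell=\log(2|\mathscr F|/\delta)$.

- **A1.** The class $\mathscr F$ is finite and contains $f^\star$.
- **A2.** List the samples trajectory by trajectory. Given all earlier samples and the current covariate, $V^i_t$ is $\sigma^2$-sub-Gaussian: $\mathbf E[e^{\langle a,V^i_t\rangle}\mid\cdot\,]\le e^{\sigma^2|a|^2/2}$ for all $a$.
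- **A3.** For all $h\in\mathscr F-f^\star$ and $t\in[k]$, we have $\mathbf E|h(X_t)|^4\le\kappa^2v_t(h)^2<\infty$.

Assumption A3 is used only where stated. For a time-invariant system without inputs, identifying the dynamics themselves is the special case $Y_t=X_{t+1}$, $f^\star=\varphi$, $\sigma=1$.

Theorem 7.1 of the tutorial gives $\|\widehat h\|_{L^2}^2\le16\sigma^2\ell/T$ when $m\ge4\kappa^2\ell$. We are interested in smaller $m$, and above all in $m=1$.

### 1.2 Overview

Section 2 states the comparison theorem and derives from it the decoupling inequality
$$\mathbf E\prod_tg_t(X_t)\le\prod_t\|g_t(X_t)\|_{4\Gamma_t}.$$
Section 3 applies these results to least squares, and Section 4 gives lower bounds. The proofs are in the appendices.

## 2 Comparison with a Scalar Autoregression

Fix gains $\Gamma_t$ and let $\rho_t=\sqrt{1-1/\Gamma_t}$. Define a scalar process with standard Gaussian marginals by
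$$\xi_1\sim N(0,1),\qquad\xi_t=\rho_t\xi_{t-1}+\Gamma_t^{-1/2}w_t, \tag{2.1}$$
where the $w_t$ are independent standard Gaussians. For $L$-Lipschitz dynamics with the gains of Example 1.1, $\sqrt{\Gamma_t}\,\xi_t$ is the scalar autoregression with coefficient $L$. In the nonexpansive case it is the Gaussian random walk.

**Theorem 2.1 (Comparison).** *For every system (1.1) with gains $\Gamma_t$ and all functions $g_1,\dots,g_k:\mathbb R^d\to[0,\infty)$,*
$$\mathbf E\prod_{t=1}^kg_t(X_t)\le\mathbf E\prod_{t=1}^kg_t^*(\xi_t).$$

The two sides have the same one-time marginals, so the theorem compares only temporal dependence. It requires no regularity of the $g_t$, and the dimension does not appear. Equality holds for the scalar system $\varphi(x)=Lx$ with nondecreasing $g_t$.

Taking indicators gives a useful reading. A nonexpansive system is never more likely to stay in a sequence of sets than a random walk is to stay in half-lines of the same probabilities.

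### 2.1 A Nonlinear Decoupling Inequality

**Theorem 2.2 (Decoupling).** *In the setting of Theorem 2.1,*
$$\mathbf E\prod_{t=1}^kg_t(X_t)\le\prod_{t=1}^k\|g_t(X_t)\|_{4\Gamma_t}. \tag{2.2}$$
*Consequently, for nonnegative square-integrable $g_t(X_t)$,*
$$\mathbf E\exp\Big(-\sum_tg_t(X_t)\Big)\le\exp\Big(-\sum_t\mathbf Eg_t(X_t)+2\sum_t\Gamma_t\,\mathbf Eg_t(X_t)^2\Big). \tag{2.3}$$

Independent samples satisfy (2.2) with exponent $1$. In this sense $X_t$ is worth at least $1/(4\Gamma_t)$ of an independent sample. Inequality (2.3) is a nonlinear counterpart of the tutorial's exponential inequality for causal linear processes.

The constant $4$ cannot be lowered. For the random walk and $g_t(x)=e^{a_tx}$, inequality (2.2) becomes the dual Hardy inequality
$$\sum_j\Big(\sum_{t\ge j}a_t\Big)^2\le4\sum_tt^2a_t^2,$$
whose constant is sharp as $k\to\infty$.

**Remark 2.1.** Sub-Gaussian noise would not suffice. If $X_0=0$ and $X_t=X_{t-1}/2+W_t$ with fair $W_t\in\{0,1\}$, then every $X_t$ determines $W_1$. Choosing $g_t(X_t)=W_1$ violates (2.2) for large $k$.

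### 2.2 Notes

For the Ornstein–Uhlenbeck process, the extremality of half-spaces is due to Borell (1985). Neeman (2014) treats several times at once, and Ledoux (2014) discusses extensions to reversible diffusions with positive curvature. For jointly Gaussian vectors, inequalities of the form (2.2) are known (Chen, Dafnis and Paouris, 2015).

Our proof uses that $\Phi^{-1}$ of a Gaussian-smoothed indicator is Lipschitz, an idea from Bakry and Ledoux (1996). Bok, Su and Altschuler (2024) use a related property of noisy nonexpansive iterations in differential privacy. Concentration for Lipschitz observables of contractive systems goes back at least to Djellout, Guillin and Wu (2004).

What is new here, to our knowledge, is the exact comparison for nonlinear systems that need not be reversible, stationary or contractive, with arbitrary observables.

## 3 Least Squares without Mixing

The first result holds for all gains, all dimensions and all sample sizes. Under A3 we write
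$$\Lambda=32\kappa^2\ell/m .$$

**Theorem 3.1.** *Impose A1 and A2. Each of the following holds with probability at least $1-\delta$.*

*(a) With no further assumption on $\mathscr F$,*
$$\frac1k\sum_{t=1}^k\mathbf E\Big[|\widehat h(X_t)|^2\wedge\frac{\sigma^2}{\Gamma_t}\Big]\le\frac{24\sigma^2\ell}{T}.$$

*(b) Under A3, there is a set $I\subset[k]$, depending on $\widehat h$, such that $\mathrm{clk}(I)\le\Lambda$ and*
$$\frac1k\sum_{t\notin I}v_t(\widehat h)\le\frac{16\sigma^2\ell}{T}.$$

Part (b) is the tutorial's guarantee, with the same constant. Its requirement on the number of trajectories is replaced by a budget of exceptional times. For contractive dynamics, the budget allows at most $\Lambda/(1-L^2)$ time steps. For nonexpansive dynamics it allows the equivalent of $O(\Lambda)$ dyadic time scales, out of $\log_2k$, however large $k$ is.

Part (a) gives a similar conclusion without any moment condition. For nonexpansive dynamics it implies
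$$\sum_{t\le k}\frac1t\,\mathbf P\big(|\widehat h(X_t)|\ge\sigma/\sqrt t\,\big)\le\frac{24\ell}{m},$$
although the weights $1/t$ sum to more than $\log k$.

### 3.1 The $L^2$ Error at Marginal Stability

The exceptional times can be removed if errors do not change abruptly from one time scale to the next. We say that the problem has *doubling constant* $D\ge1$ if
$$v_t(h)\le D\,v_s(h)\quad\text{for all }h\in\mathscr F-f^\star\text{ and }s,t\in[k]\text{ with }\tfrac12\le t/s\le2 .$$

**Theorem 3.2.** *Impose A1–A3. Suppose that $\Gamma_t=\gamma t$ are gains and that $D$ is a doubling constant. If $k\ge e^{\gamma\Lambda}$, then with probability at least $1-\delta$,*
$$\|\widehat f-f^\star\|_{L^2}^2\le16\,(2D)^{2+2\gamma\Lambda}\,\frac{\sigma^2\ell}{T}.$$

For example, suppose that $\varphi$ is an orthogonal linear map, $X_0=0$, and the hypotheses are positively homogeneous of degree $p\ge0$. Then $D=2^p$ in every dimension. For general nonexpansive systems with an equilibrium, doubling follows from A3.

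**Proposition 3.1.** *Let $X_t=\varphi(X_{t-1})+W_t$, where $\varphi$ is $1$-Lipschitz, $\varphi(0)=0$ and $X_0=0$. Under A3, $D=4^d\kappa^4$ is a doubling constant.*

**Corollary 3.1 (One trajectory).** *In the setting of Proposition 3.1, impose A1–A3 and let $m=1$. If $T\ge(2|\mathscr F|/\delta)^{32\kappa^2}$, then with probability at least $1-\delta$,*
$$\|\widehat f-f^\star\|_{L^2}^2\le16\,\big(2\cdot4^d\kappa^4\big)^{2+64\kappa^2\ell}\,\frac{\sigma^2\ell}{T}.$$

The prefactor is large, but it depends on neither $T$ nor $\varphi$ once $\kappa$ is given. The rate is $1/T$, without a logarithm, even for transient systems. Section 4 shows that in high dimension the prefactor must be nearly exponential in $\ell$.

### 3.2 The Exact Exponent

Using Theorem 2.1 directly gives a sharp result. Define the smallest median error over time by
$$\theta(h)=\max\{\theta\ge0:\mathbf P(|h(X_t)|\ge\theta)\ge\tfrac12\text{ for all }t\in[k]\}.$$

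**Theorem 3.3.** *Impose A1 and A2, and suppose that $\Gamma_t=t$ are gains. If $k\ge67(2|\mathscr F|/\delta)^{2/m}$, then with probability at least $1-\delta$,*
$$\theta(\widehat h)^2\le536\Big(\frac{2|\mathscr F|}{\delta}\Big)^{2/m}\frac{\sigma^2\ell}{T}.$$

This theorem needs no equilibrium, no moment condition and no bound on the dimension. The exponent $2/m$ comes from the arcsine law. A random walk spends a fraction at most $\varepsilon$ of its time on a given side of the origin with probability of order $\sqrt\varepsilon$.

### 3.3 Notes

Learning without mixing for linear systems is due to Simchowitz et al. (2018). For general classes, Ziemann and Tu (2022) and Ziemann et al. (2024) move the mixing time into the burn-in, but they still require mixing. The recent kernel analysis of Kachaiev, Villa and Rosasco (2026) assumes uniform ergodicity.

Other nonlinear results exploit particular structure, such as an expansive link function (Kowshik et al., 2021) or a linear parameterization with analytic features (Musavi et al., 2026). Our treatment of the noise term is the offset argument of Liang, Rakhlin and Sridharan (2015), as presented in the tutorial. The new ingredient is the lower tail.

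Our results do not cover degenerate noise. For Jordan blocks on the unit circle the total clock length is bounded, and our bounds do not give learning from one trajectory there.

## 4 The Price of Marginal Stability

Throughout this section the noise $V^i_t$ is i.i.d. $N(0,\sigma^2)$ and independent of the covariates. In the next two results, the system is the random walk $X_t=X_{t-1}+W_t$ started at $0$.

**Proposition 4.1 (Least squares).** *Let $N\ge4^m$, $k\ge N^{2/m}$ and $d=N$. There is a class with $|\mathscr F|=N+1$, $\kappa^2=2$ and $D=1$ such that, with probability at least $1/6$, every least squares solution satisfies*
$$2\|\widehat h\|_{L^2}^2=\theta(\widehat h)^2\ge N^{2/m}\,\frac{\sigma^2}{17\,T}.$$

At constant confidence, Theorem 3.3 is therefore sharp up to a constant and the factor $\ell$. Changing the estimator cannot remove the exponential dependence, apart from a logarithm in the exponent.

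**Theorem 4.1 (All estimators).** *Let $q\ge2$ and $m$ be integers with $R:=q/(1000\,m\log q)\ge1$, and let $k\ge e^R$. There are a dimension $d$ and a class with $|\mathscr F|\le2^q$ for which the following hold.*

1. *For every $f^\star\in\mathscr F$, A3 holds with $\kappa^2=12$, and $D=12$ is a doubling constant.*
2. *For every estimator $\widetilde f$, there is an $f^\star\in\mathscr F$ such that, with probability at least $1/5$,*
$$\|\widetilde f-f^\star\|_{L^2}^2\ge e^R\,\frac{\sigma^2}{96\,T}.$$

*If instead $k\le e^R$, the same holds with an arbitrarily large number in place of the last right-hand side.*

Up to the factor $\log q$ and constants in the exponent, this matches both the prefactor and the burn-in of Theorem 3.2. The gap between the linear and nonlinear theories is thus intrinsic. In the worst case, a bounded prefactor requires nearly as many trajectories as the tutorial assumes.

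**Example 4.1 (Beyond marginal stability).** Let $X_t=LX_{t-1}+W_t$ be scalar, with $L>1$ and $X_0=0$. Then $L^{-t}X_t$ is a partial sum of the almost surely convergent series $\sum_jL^{-j}W_j$. Since $W_1$ may be very negative, the event that $X_t\le0$ for all $t$ has positive probability.

On this event the hypotheses $0$ and $\mathbf 1\{x>0\}$ generate the same data, although $\kappa^2=2$ and $D=1$. No estimator is consistent from one trajectory. Hence Corollary 3.1 cannot be extended to any Lipschitz constant above $1$.

### 4.1 Notes

The mechanism behind Proposition 4.1 is that a high-dimensional random walk can remain in a half-space for an exponentially long time (Eldan, 2014; Tikhomirov and Youssef, 2017). Tu, Frostig and Soltanolkotabi (2022) study the effect of having few trajectories in linear regression.

Both of our lower bounds use high dimension. We do not know the optimal dependence on $d$ in Corollary 3.1, nor whether the factor $\log q$ in Theorem 4.1 is necessary.

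## A Proofs of the Comparison and Decoupling Inequalities

We use three classical facts.

- **Gaussian isoperimetry** (Sudakov and Tsirelson, 1974; Borell, 1975). If a set has standard Gaussian measure at least $\Phi(y)$, then its closed $\varepsilon$-neighborhood has measure at least $\Phi(y+\varepsilon)$.
- **Hypercontractivity** (Nelson, 1973). The operator $\mathsf T_\rho u(y)=\mathbf Eu(\rho y+\sqrt{1-\rho^2}\,\xi)$ satisfies $\|\mathsf T_\rho u(\xi)\|_2\le\|u(\xi)\|_{1+\rho^2}$.
- **The Hardy–Littlewood inequality.** For nonnegative $Z,Z'$, we have $\mathbf E[ZZ']\le\mathbf E[Z^*(\xi)Z'^*(\xi)]$.

### A.1 Two Consecutive Times

**Lemma A.1.** *Let $t\ge2$ and $A,B\subset\mathbb R^d$. Choose $y,z\in[-\infty,\infty]$ with $\mathbf P(\xi>y)=\mathbf P(X_{t-1}\in A)$ and $\mathbf P(\xi>z)=\mathbf P(X_t\in B)$. Then*
$$\mathbf P(X_{t-1}\in A,\ X_t\in B)\le\mathbf P(\xi_{t-1}>y,\ \xi_t>z).$$

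*Proof.* The claim is trivial if $y$ or $z$ is infinite. Otherwise both $B$ and its complement have positive Lebesgue measure, so
$$\psi(x)=\Phi^{-1}\big(\mathbf P(x+W_t\in B)\big)$$
is finite. The Neyman–Pearson lemma for $N(x,I)$ against $N(x',I)$ gives $\mathbf P(x'+W_t\in B)\le\Phi(\psi(x)+|x-x'|)$. Thus $\psi$ is $1$-Lipschitz.

Let $G=(U_{1:t},W_{1:t-1})$ and $a=\sqrt{\Gamma_t-1}$. The variable $H=\psi(\varphi_t(X_{t-1},U_t))$ is an $a$-Lipschitz function of $G$, and $\mathbf P(X_t\in B\mid G)=\Phi(H)$. Since $X_{t-1}$ is a function of $G$, the Hardy–Littlewood inequality gives
$$\mathbf P(X_{t-1}\in A,\ X_t\in B)=\mathbf E[\mathbf 1_A(X_{t-1})\Phi(H)]\le\mathbf E[\mathbf 1\{\xi>y\}\Phi(H^*(\xi))]. \tag{A.1}$$

For each $r$, the set $\{H\le H^*(r)\}$ has measure at least $\Phi(r)$. On its $\varepsilon$-neighborhood we have $H\le H^*(r)+a\varepsilon$. Isoperimetry therefore gives $H^*(r+\varepsilon)\le H^*(r)+a\varepsilon$, so $r\mapsto ar-H^*(r)$ is nondecreasing.

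By (2.1), $\mathbf P(\xi_t>z\mid\xi_{t-1}=r)=\Phi(ar-z\sqrt{\Gamma_t})$. Consider the difference
$$\Delta(r)=\Phi(ar-z\sqrt{\Gamma_t})-\Phi(H^*(r)).$$
It has the sign of a nondecreasing function, and $\mathbf E\Delta(\xi)=\mathbf P(\xi>z)-\mathbf P(X_t\in B)=0$.

If $\Delta(y)\ge0$, then $\Delta\ge0$ on $(y,\infty)$. Otherwise $\Delta\le0$ on $(-\infty,y]$. In both cases $\mathbf E[\mathbf 1\{\xi>y\}\Delta(\xi)]\ge0$. Together with (A.1), this proves the lemma. $\blacksquare$

### A.2 Proof of Theorem 2.1

By monotone convergence we may assume that the $g_t$ are bounded. Let $u:\mathbb R^d\to[0,\infty)$ be bounded, and let $\widetilde u:\mathbb R\to[0,\infty)$ be bounded and nondecreasing. Write $u\preceq_t\widetilde u$ if
$$\mathbf E[\alpha(X_t)u(X_t)]\le\mathbf E[\alpha^*(\xi)\widetilde u(\xi)]\quad\text{for all bounded }\alpha\ge0 .$$
By the layer-cake formula, it suffices to check this for indicators $\alpha=\mathbf 1_A$. Clearly $1\preceq_k1$. We show that two operations preserve the relation.

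**Step 1: if $u\preceq_t\widetilde u$ and $g\ge0$ is bounded, then $gu\preceq_tg^*\widetilde u$.**

For $c\ge0$,
$$\mathbf P(\mathbf 1_Ag>c)\le\mathbf P(X_t\in A)\wedge\mathbf P(g>c)=\mathbf P\big(\mathbf 1_A^*(\xi)g^*(\xi)>c\big).$$
The functions $(\mathbf 1_Ag)^*$ and $\mathbf 1_A^*g^*$ are both nondecreasing, so $(\mathbf 1_Ag)^*\le\mathbf 1_A^*g^*$ almost everywhere. Hence
$$\mathbf E[\mathbf 1_Agu]\le\mathbf E[(\mathbf 1_Ag)^*\widetilde u]\le\mathbf E[\mathbf 1_A^*g^*\widetilde u].$$

**Step 2: if $t\ge2$ and $u\preceq_t\widetilde u$, then $\mathbf E[u(X_t)\mid X_{t-1}=\cdot\,]\preceq_{t-1}\mathsf T_{\rho_t}\widetilde u$.**

The function $\mathsf T_{\rho_t}\widetilde u$ is nondecreasing because $\rho_t\ge0$. Fix $A$, choose $y$ as in Lemma A.1, and let $\alpha(X_t)=\mathbf P(X_{t-1}\in A\mid X_t)$. Then
$$\mathbf E[\mathbf 1_A(X_{t-1})u(X_t)]=\mathbf E[\alpha(X_t)u(X_t)]\le\mathbf E[\alpha^*(\xi)\widetilde u(\xi)]. \tag{A.2}$$

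The law of $X_t$ has no atoms. So for each $z$ there are a level $c$ and a set $B$ with $\{\alpha>c\}\subset B\subset\{\alpha\ge c\}$ and $\mathbf P(X_t\in B)=\mathbf P(\xi>z)$. For this set, Lemma A.1 gives
$$\mathbf E[\alpha^*(\xi)\mathbf 1\{\xi>z\}]=\mathbf P(X_{t-1}\in A,\ X_t\in B)\le\mathbf P(\xi_{t-1}>y,\ \xi_t>z).$$
Up to a null set, $\widetilde u$ is a nonnegative mixture of indicators $\mathbf 1\{\cdot>z\}$ with $z\ge-\infty$. The right-hand side of (A.2) is therefore at most
$$\mathbf E[\mathbf 1\{\xi_{t-1}>y\}\widetilde u(\xi_t)]=\mathbf E[\mathbf 1_A^*(\xi)\,\mathsf T_{\rho_t}\widetilde u(\xi)].$$

**Conclusion.** Define $u_k=g_k$ and $\widetilde u_k=g_k^*$, and then recursively
$$u_{t-1}=g_{t-1}\,\mathbf E[u_t(X_t)\mid X_{t-1}=\cdot\,],\qquad\widetilde u_{t-1}=g_{t-1}^*\,\mathsf T_{\rho_t}\widetilde u_t .$$
Steps 1 and 2 give $u_1\preceq_1\widetilde u_1$. Taking $\alpha=1$ yields $\mathbf Eu_1(X_1)\le\mathbf E\widetilde u_1(\xi)$. By the Markov property, these are the two sides of the theorem. $\blacksquare$

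### A.3 Proof of Theorem 2.2

Keep the functions $\widetilde u_t$, and measure norms under the standard Gaussian law. Since $\rho_t^2=1-1/\Gamma_t$,
$$\frac1{1+\rho_t^2}=\frac1{4\Gamma_t-2}+\frac12 .$$
For $t<k$, Hölder's inequality and hypercontractivity give
$$\|\widetilde u_t\|_{1+\rho_t^2}\le\|g_t^*\|_{4\Gamma_t-2}\,\|\mathsf T_{\rho_{t+1}}\widetilde u_{t+1}\|_2\le\|g_t^*\|_{4\Gamma_t}\,\|\widetilde u_{t+1}\|_{1+\rho_{t+1}^2}.$$
Also $\|\widetilde u_k\|_{1+\rho_k^2}\le\|g_k^*\|_{4\Gamma_k}$. Iterating, and using $\mathbf E\widetilde u_1\le\|\widetilde u_1\|_{1+\rho_1^2}$, proves (2.2).

For (2.3), apply (2.2) to the functions $e^{-g_t}$. For $Z\ge0$, the bound $e^{-x}\le1-x+x^2/2$ gives
$$p^{-1}\log\mathbf Ee^{-pZ}\le-\mathbf EZ+\tfrac p2\,\mathbf EZ^2 .$$
Take $p=4\Gamma_t$. $\blacksquare$

## B Proofs for Least Squares

Write $Q(h)=\sum_{i,t}|h(X^i_t)|^2$. Optimality of $\widehat f$ gives
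$$Q(\widehat h)\le4\sum_{i,t}\langle V^i_t,\widehat h(X^i_t)\rangle-Q(\widehat h).$$
For fixed $h$, A2 and the tower property show that
$$\mathbf E\exp\Big(\frac{4\sum_{i,t}\langle V^i_t,h(X^i_t)\rangle-Q(h)}{8\sigma^2}\Big)\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$Q(\widehat h)\le8\sigma^2\ell . \tag{B.1}$$
It remains in each case to bound $Q(h)$ from below, with failure probability $e^{-\ell}=\delta/(2|\mathscr F|)$ for each fixed $h$.

### B.1 Proof of Theorem 3.1

**(a)** Let $g_t=|h|^2\wedge(\sigma^2/\Gamma_t)$ and $\mu=\sum_t\mathbf Eg_t(X_t)$. Then $\Gamma_tg_t^2\le\sigma^2g_t$. Applying (2.3) to $g_t/(4\sigma^2)$ on each of the independent trajectories gives
$$\mathbf E\exp\big(-Q(h)/(4\sigma^2)\big)\le\exp\big(-m\mu/(8\sigma^2)\big).$$
Thus $m\mu\le2Q(h)+8\sigma^2\ell$, except with probability $e^{-\ell}$. A union bound and (B.1) give $m\mu\le24\sigma^2\ell$ for $h=\widehat h$.

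**(b)** Fix $h$ and write $v_t=v_t(h)$. If $\{t:v_t>0\}$ has clock length less than $\Lambda$, take this set as $I$; there is nothing to prove. Otherwise, by continuity, there is $u>0$ with
$$\sum_t\frac{v_t}{u}\wedge\frac1{\Gamma_t}=\Lambda .$$
Set $\omega_t=v_t\wedge(u/\Gamma_t)$ and $I=\{t:v_t>u/\Gamma_t\}$. Then $\mathrm{clk}(I)\le\Lambda$ and $\sum_t\omega_t=u\Lambda$.

Let $g_t=(\omega_t/v_t)|h|^2\le|h|^2$, with $g_t=0$ if $v_t=0$. We have $\mathbf Eg_t=\omega_t$, and A3 gives $\Gamma_t\mathbf Eg_t^2\le\kappa^2u\,\omega_t$. With $\lambda=1/(8\kappa^2u)$, inequality (2.3) yields
$$\mathbf Ee^{-\lambda Q(h)}\le e^{-3\lambda mu\Lambda/4}.$$
Consequently
$$\mathbf P\big(Q(h)\le mu\Lambda/2\big)\le e^{-\lambda mu\Lambda/4}=e^{-m\Lambda/(32\kappa^2)}=e^{-\ell}.$$
A union bound and (B.1) show that, with probability at least $1-\delta$, the numbers $\omega_t$ belonging to $\widehat h$ satisfy
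$$\frac1k\sum_t\omega_t\le\frac{16\sigma^2\ell}{T}. \tag{B.2}$$
Since $\omega_t=v_t$ outside $I$, part (b) follows. $\blacksquare$

### B.2 Proof of Theorem 3.2

By doubling, the $v_t(\widehat h)$ are either all zero or all positive. Assume the latter. Since $\mathrm{clk}([k])>\gamma^{-1}\log k\ge\Lambda$, the level $u$ of the previous proof exists, and $I\ne[k]$.

Fix $t\in I$, and let $\{a,\dots,b\}$ be the maximal interval in $I$ that contains $t$. Then
$$\log\frac{b+1}{a}\le\sum_{j=a}^b\frac1j\le\gamma\Lambda .$$
At least one of $a-1$ and $b+1$ lies in $[k]\setminus I$; call it $s$. Both $t/s$ and $s/t$ are at most $2e^{\gamma\Lambda}$. We can therefore pass from $s$ to $t$ in at most $r=2+2\gamma\Lambda$ steps, each of which changes the time by a factor of at most $2$. It follows that
$$\Gamma_tv_t\le(2D)^r\,\Gamma_sv_s\le(2D)^ru .$$
Hence $v_t\le(2D)^r\omega_t$ for every $t\in[k]$, and (B.2) finishes the proof. $\blacksquare$

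### B.3 Proof of Proposition 3.1

Let $P^s$ be the $s$-step transition operator. We first show that for $g\ge0$,
$$P^sg^{1/3}(x)\le\big(P^sg(y)\big)^{1/3}\exp\big(|x-y|^2/(4s)\big). \tag{B.3}$$
This is a Harnack inequality, proved by the standard coupling argument (Arnaudon, Thalmaier and Wang, 2006; Altschuler and Chewi, 2023).

Start $x_0=x$ and $y_0=y$, and run
$$y_j=\varphi(y_{j-1})+W_j,\qquad x_j=\varphi(x_{j-1})+W_j+c_j .$$
Here $c_j$ is the projection of $\varphi(y_{j-1})-\varphi(x_{j-1})$ onto the ball of radius $|x-y|/s$. Each step reduces the distance by at least that radius, or to zero, so $x_s=y_s$.

Let $Z=\exp\big(-\sum_j\langle c_j,W_j\rangle-\frac12\sum_j|c_j|^2\big)$. Under the measure with density $Z$, the vectors $W_j+c_j$ are independent standard Gaussians. Hence $P^sg^{1/3}(x)=\mathbf E[Zg^{1/3}(y_s)]$. Moreover $\mathbf EZ^{3/2}\le\exp(3|x-y|^2/(8s))$. Hölder's inequality gives (B.3).

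Next, $|\varphi(x)|\le|x|$, and for $0\le c<1/2$,
$$\mathbf Ee^{c|x+W_1|^2}=(1-2c)^{-d/2}e^{c|x|^2/(1-2c)} .$$
By induction, $\mathbf Ee^{c|X_j|^2}\le(1-2cj)^{-d/2}$ whenever $2cj<1$. In particular,
$$\mathbf E\exp\big(3|X_j|^2/(8s)\big)\le2^d\qquad\text{for }j\le s. \tag{B.4}$$

Now let $g=|h|^2$ and $s\le t\le2s$, and put $j=t-s$. For any nonnegative $G$ we have $\mathbf EG(X_t)=\mathbf E\,P^sG(X_j)$. Apply (B.3) with $(x,y)=(X_j,0)$, and then with $(x,y)=(0,X_j)$. Taking expectations and using Hölder's inequality with (B.4) gives
$$\mathbf Eg^{1/3}(X_t)\le2^{2d/3}v_s^{1/3},\qquad\mathbf Eg^{1/3}(X_s)\le2^{2d/3}v_t^{1/3}.$$
Finally, at any time, $\mathbf Eg\le(\mathbf Eg^{1/3})^{3/5}(\mathbf Eg^2)^{2/5}$. Together with A3, this gives $\mathbf Eg\le\kappa^4(\mathbf Eg^{1/3})^3$. Thus each of $v_s$ and $v_t$ is at most $4^d\kappa^4$ times the other. $\blacksquare$

Corollary 3.1 is Theorem 3.2 with $\gamma=m=1$ and this value of $D$.

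### B.4 Proof of Theorem 3.3

Let $O_k$ be the number of times $t\in[k]$ at which a scalar Gaussian random walk is positive. Sparre Andersen's arcsine law (Feller, 1971, Section XII.8) states that
$$\mathbf P(O_k=j)=\beta_j\beta_{k-j},\qquad\beta_j=\binom{2j}{j}4^{-j}. \tag{B.5}$$
The sequence $\beta_j$ is decreasing and satisfies $\frac1{2\sqrt j}\le\beta_j\le\frac1{\sqrt j}$ for $j\ge1$. Its generating function is $\sum_j\beta_jx^j=(1-x)^{-1/2}$. Splitting the sum at $j=k/2$, we obtain for $0<\lambda\le1$
$$\mathbf Ee^{-\lambda O_k}\le\sqrt{2/k}\,(1-e^{-\lambda})^{-1/2}+e^{-\lambda k/2}\le\frac3{\sqrt{\lambda k}} .$$

Fix $h$, and let $A=\{x:|h(x)|\ge\theta(h)\}$. This set has probability at least $1/2$ at every time. So the rearrangement of $e^{-\lambda\mathbf 1_A}$ is at most $e^{-\lambda\mathbf 1\{y\le0\}}$. Theorem 2.1 and the symmetry of the random walk give
$$\mathbf E\exp\Big(-\lambda\sum_t\mathbf 1_A(X_t)\Big)\le\frac3{\sqrt{\lambda k}} .$$

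Take $\lambda=1/u$ with $u=ke^{-2\ell/m}/67$. The burn-in condition says that $u\ge1$. Since $9e^2<67$, independence of the trajectories yields
$$\mathbf P\Big(\sum_{i,t}\mathbf 1_A(X^i_t)\le mu\Big)\le\big(3e\sqrt{u/k}\big)^m\le e^{-\ell}.$$
Outside this event, $Q(h)\ge mu\,\theta(h)^2$. A union bound and (B.1) complete the proof. $\blacksquare$

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 4.1

Let $s=\lceil16kN^{-2/m}\rceil$. The hypotheses give $s\le k$ and $s\le17kN^{-2/m}$. Set $\eta^2=\sigma^2/(ms)$, and take $f^\star=0$ and
$$\mathscr F=\{0\}\cup\{\eta\mathbf 1\{x_j>0\}:j\in[N]\}.$$
Every nonzero $h\in\mathscr F$ has $\theta(h)=\eta$ and $v_t(h)=\eta^2/2$. Thus $\kappa^2=2$ and $D=1$.

By (B.5),
$$\mathbf P(1\le O_k\le s)\ge\beta_k\sum_{j=1}^s\beta_j\ge\tfrac14\sqrt{s/k} .$$
Call a coordinate *rare* if, on each of the $m$ trajectories, it is positive between $1$ and $s$ times. Each coordinate is rare with probability at least $(s/(16k))^{m/2}\ge1/N$, independently of the others. Hence a rare coordinate exists with probability at least $1-1/e$.

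Condition on the covariates and pick a rare coordinate. It is positive on $\nu$ samples, where $1\le\nu\le ms$. The corresponding hypothesis has strictly smaller residual than $0$ with probability
$$\Phi\big(-\eta\sqrt\nu/(2\sigma)\big)\ge\Phi(-1/2).$$
In that case every least squares solution is nonzero. To finish, note that $(1-1/e)\Phi(-1/2)>1/6$ and $\eta^2\ge N^{2/m}\sigma^2/(17T)$. $\blacksquare$

### C.2 Proof of Theorem 4.1

**The class.** The condition $R\ge1$ forces $q>100$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^q$ with minimum distance at least $q/4$ and dimension greater than $q/10$.

Write the state as $(x,y)\in\mathbb R^q\times\mathbb R^M$, and let $\tau(y)$ be the integer nearest to $|y|^2/M$. By the law of large numbers, we can choose $M$ so large that, with probability at least $0.99$, $\tau$ equals $t$ at every time $t\in[k]$ on all $m$ trajectories.

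Define $b$ by $\mathbf P(\xi\ge b)=1/q$, so that $1\le b^2\le2\log q$. Introduce the disjoint cells
$$C_j=\big\{(x,y):x_j\ge b\sqrt{\tau(y)}\ \text{ and }\ x_l<b\sqrt{\tau(y)}\text{ for all }l\ne j\big\},\qquad j\in[q].$$
For $c\in\mathcal C$, let $f_c=\eta\sum_jc_j\mathbf 1_{C_j}$, where $c_j\in\{0,1\}$ and $\eta>0$ is chosen below.

At each time, each cell has probability at least $0.99\,q^{-1}(1-1/q)^{q-1}\ge1/(3q)$. For $c\ne c'$, the function $|f_c-f_{c'}|$ takes only the values $0$ and $\eta$, and it equals $\eta$ with probability at least $1/12$. This proves item 1, and also shows that
$$\|f_c-f_{c'}\|_{L^2}^2\ge\eta^2/12 . \tag{C.1}$$

**Few cells are visited.** Let $s=\lceil ke^{-R}\rceil$, so that $\log(k/s)\le R$. Let $J$ be the set of $j\in[q]$ such that $x_j\ge b\sqrt t$ on some trajectory at some time $t\in[s,k]$.

Cover $[s,k]$ by at most $1+2b^2R$ intervals of the form $[t_0,(1+b^{-2})t_0]$, and embed each coordinate in a Brownian motion. By the reflection principle, the probability that a given coordinate reaches $b\sqrt t$ within one interval is at most
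$$2\,\mathbf P\Big(\xi\ge\frac b{\sqrt{1+b^{-2}}}\Big)\le2\,\mathbf P\Big(\xi\ge b-\frac1{2b}\Big)\le\frac{2e}q .$$
The last step uses that the Gaussian hazard rate at $r\ge0$ is at most $r+1$. Summing over intervals, coordinates and trajectories gives
$$\mathbf E|J|\le2em(1+4R\log q)\le28\,mR\log q=0.028\,q .$$
By Markov's inequality, with probability at least $0.71$ we have both $|J|\le q/10$ and $\tau=t$ throughout. On this event $\dim\mathcal C>|J|$. So there is a nonzero $c^\circ\in\mathcal C$, determined by the covariates, that vanishes on $J$.

**Testing.** Take $\eta^2=\sigma^2/(ms)$ and condition on covariates in the event above. For each $c$, the functions $f_c$ and $f_{c+c^\circ}$ agree on all samples with $t\ge s$. The two laws of the targets are therefore Gaussian with covariance $\sigma^2I$, and their means are at distance at most $\eta\sqrt{ms}=\sigma$. Any test between them has average error probability at least $\Phi(-1/2)$.

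By (C.1), an estimate with squared error below $\eta^2/48$ would identify which of the two is the truth. Now draw $c$ uniformly from $\mathcal C$, independently of the covariates. Given the covariates, $c+c^\circ$ is also uniform. Hence every estimator has squared error at least $\eta^2/48$ with probability at least $0.71\,\Phi(-1/2)>1/5$, and the same is true for some fixed $c$.

If $k\ge e^R$, then $s\le2ke^{-R}$, and so $\eta^2/48\ge e^R\sigma^2/(96T)$.

If $k\le e^R$, then $s=1$. The functions $f_c$ and $f_{c+c^\circ}$ now agree on every sample, so the argument applies with arbitrarily large $\eta$. $\blacksquare$
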